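# How Many Samples Is Metadata Worth? Minimax Rates for Latent Causal Types in Linear Gaussian Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Typed causal discovery assumes that $d$ variables fall into $k$ ordered types, that edges run from earlier to later types, and that metadata carries information about the types. Its identifiability guarantees start from the Markov equivalence class, which can take $\Omega(d)$ samples to learn. We determine the minimax cost of learning the types directly, in linear Gaussian models with fixed $k$ and covariance eigenvalues bounded away from zero and infinity. The goal is a typing that fits the distribution within Kullback–Leibler divergence $\varepsilon d$, for small fixed $\varepsilon$. We assume neither sparsity nor faithfulness.

Let $m=2^{k-1}$. Without metadata, the cost is $\Theta(d^{1-1/m})$ samples. If variables of one type share a noise variance and the metadata leaves $e^H$ candidate typings, the worst-case cost is $\Theta(d^{1-2/m}H^{1/m})$. Under the same variance assumption, metadata drawn from known, linearly independent, overlapping distributions lowers the cost of ordering the types to $\Theta(d^{1-2/m})$, but does not improve the rate for typing the variables. Testing a proposed typing costs $\Theta(d^{1-1/m})$, as much as learning one from scratch.

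## 1 INTRODUCTION

A learner can know that diseases cause symptoms long before knowing which disease causes which symptom. Goodman et al. [2011] observed an effect of this kind in simulations of hierarchical Bayesian learners and called it the blessing of abstraction. It is one reason to hope that abstract categories make causal learning possible from little data.

Brouillard et al. [2026] pursue this hope by giving each variable a latent type and inferring the types with the help of metadata. Their identifiability theorem assumes that the Markov equivalence class (MEC) has been recovered and that the metadata determines the types. It therefore applies only after every adjacency is known. It leaves open how many samples the types require, how many the metadata saves, and how misleading metadata can be caught.

We answer these questions up to constant factors for well-conditioned linear Gaussian models with a fixed number of types. Success means finding a typing that fits the distribution (Section 3). Under a margin condition, and in dense random models, this recovers the true types of all but a small fraction of the variables. All rates are governed by the number $m=2^{k-1}$.

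**Contributions:**

- Without metadata, and with arbitrary unknown noise variances, the rate is $\Theta(d^{1-1/m})$. With one noise variance per type, and metadata that leaves $e^H$ candidates, it is $\Theta(d^{1-2/m}H^{1/m})$ (Section 5.1).
- For noisy metadata with known, linearly independent distributions, and one noise variance per type, ordering the types costs $\Theta(d^{1-2/m})$. If two of the distributions overlap, typing the variables still costs $\Theta(d^{1-1/m})$ (Section 5.2).
- Testing whether a proposed typing is misleading costs $\Theta(d^{1-1/m})$, with arbitrary noise variances (Section 5.3).

| Types | Ordering the types (Theorem 2a) | Typing without metadata, or testing (Theorems 1b, 3) | Detecting a typical edge of a dense graph |
|---|---|---|---|
| 2 | $1$ | $d^{1/2}$ | $\Omega(d)$ |
| 3 | $d^{1/2}$ | $d^{3/4}$ | $\Omega(d)$ |
| 4 | $d^{3/4}$ | $d^{7/8}$ | $\Omega(d)$ |

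## 2 BACKGROUND

**Linear Gaussian models.** We observe independent samples of $X=WX+\epsilon\in\mathbb R^d$. The entry $W_{vu}$ is nonzero exactly when $u\to v$ is an edge of a directed acyclic graph (DAG), and the noises $\epsilon_v\sim\mathcal N(0,\sigma_v^2)$ are independent. Throughout, the covariance satisfies
$$\kappa^{-1}I\preceq\Sigma\preceq\kappa I \tag{1}$$
for a known constant $\kappa>1$. The conditional covariance of any set of variables given a disjoint set then has spectrum in $[\kappa^{-1},\kappa]$.

**The cost of an edge.** By (1), each row of $W$ has norm at most $\kappa$. In a graph with $\Theta(d^2)$ edges, most weights are therefore $O(d^{-1/2})$. Deleting an edge of weight $w$ changes the law of $n$ samples by a Kullback–Leibler (KL) divergence of at most $n\kappa^2w^2/2$. Detecting such an edge, and hence recovering the MEC, takes $\Omega(d)$ samples.

**Notation.** We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $M^+$ for the pseudoinverse, and $\operatorname{off}M$ for $M$ with its diagonal set to zero. The positive constants $c,K$ may change between lines and never depend on $d$, $n$ or $H$.

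## 3 SETTING

### 3.1 TYPING ASSUMPTIONS

A *typing* is a map $T:[d]\to[k]$. It has layers $A_i=T^{-1}(i)$ and coordinate projections $P_i$. Define the $d\times d$ matrices
$$R_i=\operatorname{Cov}(X\mid X_{A_1},\dots,X_{A_{i-1}}),\qquad C_i=P_iR_iP_i,$$
and let $r_v=(R_{T(v)})_{vv}$.

**Definition 1 (Valid typing).** $T$ is *valid* if every $C_i$ is diagonal. It has *shared variances* if, in addition, $r_v$ depends only on $T(v)$.

Validity means that the distribution is generated by a DAG whose edges all go from lower to higher types, with noise variances $r_v$. These are the t-DAGs of Brouillard et al. [2026], with the types numbered in causal order. In the learning problems, $T^*$ denotes the valid typing that generated the data.

**Definition 2 (Loss).** The *loss* $L(T)$ is the least KL divergence from $\mathcal N(0,\Sigma)$ to a distribution that is Markov to a t-DAG with typing $T$. The minimizer uses the true conditional of each variable given the earlier layers, so
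$$L(T)=\tfrac12\Big(\sum_v\log r_v-\log\det\Sigma\Big).$$
The model has *margin* $\gamma$ if $L(T)\ge\gamma\,|\{v:T(v)\ne T^*(v)\}|$ for all $T$.

We seek $\hat T$ with $L(\hat T)\le\varepsilon d$. This goal makes sense even if several typings are valid. Under a margin, such a $\hat T$ mislabels at most $\varepsilon d/\gamma$ variables and correctly orients every edge among the others.

### 3.2 METADATA

**Candidate model.** The metadata is summarized by a known set $\mathcal T$ of at most $e^H$ typings, with $T^*\in\mathcal T$. For example, if the type is an unknown function of the metadata from a given hypothesis class, then $\mathcal T$ is the set of labelings that the class produces. The output need not lie in $\mathcal T$.

**Mixture model.** Each variable has an unobserved class $\chi(v)\in[k]$, and $T^*=\pi^*\circ\chi$ for an unknown permutation $\pi^*$. We observe $M_v\sim\mu_{\chi(v)}$, independently of each other and of $X$. The laws $\mu_1,\dots,\mu_k$ are fixed, known and linearly independent. Distinct Gaussians are an example.

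A task *costs* $\Theta(f)$ samples if, for all large $d$, the least sample size at which some procedure succeeds with probability at least $3/4$ on every instance lies between $cf$ and $Kf$. The constants may depend on $k,\kappa,\varepsilon$ and the $\mu_a$.

## 4 METHOD

### 4.1 CONDITIONING AS A POLYNOMIAL

Conditional covariances satisfy $R_{i+1}=R_i-R_iC_i^+R_i$. We cannot estimate a general inverse from $o(d)$ samples. For a valid typing, however, $C_i$ is diagonal, so we can guess it.

A *hypothesis* is a pair $(T,s)$ with $s\in[\kappa^{-1},\kappa]^d$. Set $D_i=P_i\operatorname{diag}(s)$ and
$$Q_1=\Sigma,\qquad Q_{i+1}=Q_i-Q_iD_i^+Q_i .$$
Then $Q_i$ is a polynomial of degree $2^{i-1}$ in $\Sigma$. Define
$$a_i=\|P_iQ_iP_i-D_i\|_F,\qquad b_i=\|C_i-D_i\|_F,\qquad e_i=\|Q_i-R_i\|_F .$$

**Lemma 1 (Stability).** *For every hypothesis and every $i\le k$, we have $|a_i-b_i|\le e_i$ and $e_i\le K\min\{\sum_{j<i}a_j,\sum_{j<i}b_j\}$.*

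### 4.2 ESTIMATION

A *trace polynomial of degree $q$* is a known constant plus a bounded number of terms $\operatorname{tr}(M_1\Sigma\cdots M_r\Sigma)$, where $r\le q$ and the $M_j$ are known matrices of bounded norm. Its *split estimate* uses $q$ independent batches of $n$ samples. In each term, it replaces the $j$th occurrence of $\Sigma$ by the empirical second-moment matrix of batch $j$.

**Lemma 2 (Split estimates).** *Fix $q\ge2$, $\eta>0$ and $B\ge1$. There is $K_1$ such that, for large $d$, $2\le p\le Bd$ and $n=\lceil K_1d^{1-2/q}p^{1/q}\rceil$, the split estimate errs by more than $\eta d$ with probability at most $e^{-p}$.*

The estimator uses two trace polynomials of degree $m$:
$$a(T,s)=\sum_{i<k}a_i^2,\qquad g(T,s)=\sum_v\log s_v+\sum_{i\le k}\operatorname{tr}(D_i^+Q_i).$$
It lets $T$ range over the candidates and $s$ over a grid. It discards the hypotheses with $\hat a>2\eta^2d$, and returns the remaining one with the least $\hat g$.

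The last layer is never tested directly, since that would require degree $2m$. The comparison of the likelihood scores $g$ controls it instead.

## 5 THEORETICAL RESULTS

Fix $k\ge2$ and $\kappa>1$, let $m=2^{k-1}$, and assume (1). The theorems hold for every fixed $\varepsilon\in(0,\varepsilon_0)$, where $\varepsilon_0>0$ depends on $k$, $\kappa$ and, in Theorem 2b, the $\mu_a$. The upper bounds hold for every fixed $\varepsilon>0$. Full proofs are in the supplementary material.

### 5.1 THE VALUE OF METADATA

**Theorem 1 (Cost of a typing).** *Consider finding $\hat T$ with $L(\hat T)\le\varepsilon d$.*

*(a) In the candidate model with shared variances and $1\le H\le d\log k$, the cost, in the worst case over $\mathcal T$ and $\Sigma$, is*
$$\Theta\big(d^{\,1-2/m}H^{1/m}\big).$$

*(b) Without metadata, the cost is $\Theta(d^{1-1/m})$, whether the noise variances are shared or arbitrary.*

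*Both lower bounds hold on models with a margin $\gamma(k,\kappa)>0$.*

The margin shows that the lower bounds reflect a shortage of data, since the types in these models are identifiable.

*Proof sketch.*

- The upper bounds combine Lemma 1 with a union bound in Lemma 2.
- For the lower bounds, we place a sign on a path of $m$ correlations. Conditioning on one type halves the path. After $k-2$ halvings, the sign decides which of two variables causes the other.
- Random rotations hide the interiors of $\Theta(d)$ such paths. Then $n$ samples carry $O(n^m/d^{m-1})$ nats about each sign, and $O(n^m/d^{m-2})$ in total. Choosing among the candidates requires $\Omega(H)$ nats.

### 5.2 NOISY METADATA

**Theorem 2 (The order is cheaper than the types).** *Consider the mixture model with shared variances.*

*(a) Finding a permutation $\hat\pi$ with $L(\hat\pi\circ\chi)\le\varepsilon d$ costs $\Theta(d^{1-2/m})$ samples. The upper bound is attained in polynomial time. The lower bound holds even if $\chi$ is revealed.*

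*(b) If some two of the $\mu_a$ are not mutually singular, finding $\hat T$ with $L(\hat T)\le\varepsilon d$ costs $\Theta(d^{1-1/m})$ samples.*

Together with Section 2, this gives three separated worst-case costs: the order of the types, the types of the variables, and the individual edges.

### 5.3 MISLEADING METADATA

Metadata may suggest a wrong typing, for example by merging two types. The next result makes no typing assumption on the true distribution.

**Theorem 3 (Cost of a check).** *Given a typing $T$ with $k$ types, distinguishing $L(T)=0$ from $L(T)\ge\varepsilon d$, over all $\Sigma$ satisfying (1), costs $\Theta(d^{1-1/m})$ samples. The upper bound is attained in polynomial time. The lower bound holds even if every alternative is a t-DAG with $k+1$ types, the last two of which $T$ merges.*

In the worst case, checking the metadata thus uses up the entire saving in Theorem 1.

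### 5.4 IDENTIFIABILITY OF DENSE RANDOM T-DAGS

Small loss also recovers the true types in a dense random model. The model allows constant edge probabilities, as in Brouillard et al. [2026], with weights scaled to keep variances bounded.

**Proposition 1.** *Fix $\beta>0$. Suppose that each type has at least $\beta d$ variables and that the noise variances lie in $[\beta,1/\beta]$. For $T^*(u)<T^*(v)$, let the $\sqrt d\,W_{vu}$ be independent, centered, bounded by one, and of variance at least $\beta$. Then there is $\kappa$, and for every $\delta>0$ there is $\varepsilon>0$, such that with probability tending to one, (1) holds and every typing with loss at most $\varepsilon d$ mislabels at most $\delta d$ variables.*

In this model, $O(d^{1-1/m})$ samples determine the direction of all but an arbitrarily small fraction of the edges. At that sample size, the presence of any given edge is still undetectable.

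## 6 RELATED WORK

**Typed causal discovery.** Mansinghka et al. [2006] place priors on latent classes of variables. Brouillard et al. [2022] use known types to shrink the MEC, and Brouillard et al. [2026] infer the types from metadata. Busch et al. [2026] orient edges using tags. The orientation guarantees of the last three works take the MEC as given and do not bound the number of observations.

**Sample complexity of Gaussian DAGs.** Kalisch and Bühlmann [2007] allow fewer samples than variables under sparsity and strong faithfulness. For equal noise variances and in-degree $q$, Gao et al. [2022] prove that the graph costs $\Theta(q\log(d/q))$ samples, which is linear for dense graphs. Variances shared within groups were studied for identifiability by Wu and Drton [2023].

**Directions between groups.** Entner and Hoyer [2012] estimate a causal order among known groups. Zscheischler et al. [2011] orient two known groups from fewer samples than variables, using traces. Their theory covers noiseless relations, rotation-invariant priors and sample sizes proportional to the dimension.

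**Spectral moments.** The closest technical results are those of Li et al. [2014] and Kong and Valiant [2017], who show that estimating $\operatorname{tr}\Sigma^q$ costs $\Theta(d^{1-2/q})$ samples. Our split estimate is a variant of their cycle estimator. Lemma 2 supplies the exponential tail needed to search over typings. Their lower bounds concern a prescribed moment, whereas we must show that no procedure for finding types can avoid degree $2^{k-1}$.

**Borrowed techniques.** Our path construction runs cyclic reduction [Buzbee et al., 1970] backwards. Its analysis uses the second-moment method, Lindeberg replacement and random coding. The removal of label noise follows the idea of simulation-extrapolation [Cook and Stefanski, 1994].

## 7 DISCUSSION

In well-conditioned linear Gaussian models, a fixed number of types makes a fitting typing learnable from sublinearly many samples. Each additional type halves the gap between the exponent and one. With shared variances, metadata that leaves boundedly many candidates is worth exactly one type: learning $k+1$ types with it costs as much as learning $k$ types without it.

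Our constants are not optimized, and the results do not cover growing $k$. The estimator of Theorem 1 enumerates hypotheses, so it takes exponential time without metadata. Whether polynomial time suffices there is open. For arbitrary noise variances and $H=o(d)$, we only place the cost between the two rates of Theorem 1.

# SUPPLEMENTARY MATERIAL

## A DERIVATIONS FOR THE ESTIMATOR

### A.1 PROPERTIES OF THE LOSS

**Lemma 3.** *Let $F(T)=\sum_i\|\operatorname{off}C_i\|_F^2$. Then $F(T)/(4\kappa^2)\le L(T)\le\kappa^2F(T)/4$. Changing the type of one variable changes $L$ by at most $K$.*

*Proof.* Restrict $C_i$ to $A_i$ and write it as $D+E$, where $D$ is its diagonal. The function $f(t)=-\log\det(D+tE)$ has $f'(0)=0$, and $\kappa^{-2}\|E\|_F^2\le f''\le\kappa^2\|E\|_F^2$ on $[0,1]$. The determinants of the restricted $C_i$ multiply to $\det\Sigma$. So $2L(T)$ is the sum of $f(1)-f(0)$ over the layers, and the first claim follows.

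Changing one type alters each $R_i$ by a matrix of rank at most one and norm at most $\kappa$. Since every $r_v$ lies in $[\kappa^{-1},\kappa]$, the sum $\sum_v\log r_v$ changes by at most $k\kappa^2+2\log\kappa$. □

### A.2 PROOF OF LEMMA 1

The first inequality is the triangle inequality. By induction, $\|Q_i\|\le K$. We also have $\|D_i^+-C_i^+\|_F\le\kappa^2b_i$ and
$$Q_iD_i^+Q_i-R_iC_i^+R_i=(Q_i-R_i)D_i^+Q_i+R_i(D_i^+-C_i^+)Q_i+R_iC_i^+(Q_i-R_i).$$
Hence $e_{i+1}\le K(e_i+b_i)\le K(2e_i+a_i)$. Induct from $e_1=0$. □

### A.3 PROOF OF LEMMA 2

For large $d$ we have $n\le d$. Batch $j$ has second-moment matrix $\Sigma+\Sigma^{1/2}E_j\Sigma^{1/2}$, where $E_j=\Xi_j\Xi_j^\top/n-I$ and $\Xi_j$ is a standard Gaussian $d\times n$ matrix. After reindexing, the error is a sum of boundedly many terms
$$Y=\operatorname{tr}(M_1E_1\cdots M_rE_r),\qquad 1\le r\le q,\quad\|M_j\|\le K.$$

Each term is linear in each $E_j$. By Jensen's inequality, replacing $I$ in $E_j$ by an independent copy of $\Xi_j\Xi_j^\top/n$ does not decrease its $L^p$ norm. With $G=(\Xi+\Xi')/\sqrt2$ and $G'=(\Xi-\Xi')/\sqrt2$, we have $\Xi\Xi^\top-\Xi'\Xi'^\top=GG'^\top+G'G^\top$. Therefore
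$$\|Y\|_{L^p}\le(2/n)^r\,\|\operatorname{tr}(Z_1\cdots Z_r)\|_{L^p},\qquad Z_j=G_{j-1}'^\top M_jG_j ,$$
with cyclic indices. The $n\times n$ matrices $Z_j$ are independent.

For a fixed $d\times n$ matrix $U$, Gaussian concentration and the norm bound for Gaussian matrices [Vershynin, 2018] give the following bounds in $L^p$:

- $\operatorname{tr}(G'^\top U)$ has norm at most $\sqrt p\,\|U\|_F$;
- $\|G'^\top U\|_F$ has norm at most $\sqrt n\,\|U\|_F+K\sqrt p\,\|U\|$;
- $\|G'^\top U\|$ has norm at most $K(\sqrt n+\sqrt p)\|U\|$, since $U$ has rank at most $n$;
- $\|G\|$ has norm at most $K\sqrt d$.

Put $\alpha=\sqrt{nd}$ and $\beta=\sqrt{pd}$. For a fixed $n\times n$ matrix $V$, condition on $G_j$ and take $U=M_jG_jV$. The $L^p$ norms of $\operatorname{tr}(Z_jV)$, $\|Z_jV\|_F$ and $\|Z_jV\|$ are then at most
$$K\beta\|V\|_F,\qquad K(\alpha\|V\|_F+\beta\|V\|),\qquad K(\alpha+\beta)\|V\|.$$
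Induct from $V=I_n$. In $L^p$, a product of $j$ of the matrices has operator norm at most $K(\alpha+\beta)^j$ and Frobenius norm at most $K(\sqrt n\,\alpha^j+\beta^j)$. Since $\beta\sqrt n=\alpha\sqrt p$,
$$\|Y\|_{L^p}\le K\big[\sqrt p\,(d/n)^{r/2}+(\sqrt{pd}/n)^r\big]\le K\big[\sqrt p\,(d/n)^{q/2}+(\sqrt{pd}/n)^q\big].$$
The last step uses $x^r\le1+x^q$ and $n\le d$.

For our choice of $n$, the last bracket is at most $K_1^{-q/2}d+K_1^{-q}B^{q/2-1}d$. Choose $K_1$ so that the total error has $L^p$ norm at most $\eta d/e$, and apply Markov's inequality. □

## B UPPER BOUNDS

### B.1 THEOREMS 1 AND 2b

Take a grid of $[\kappa^{-1},\kappa]$ with mesh $\eta/K_0$, where $K_0$ is a large constant. In Theorem 1a, $s$ is constant on layers, so there are $O(e^H)$ hypotheses. In Theorem 1b there are $e^{O(d)}$. Apply Lemma 2 with $q=m$, and with $p=H+O(1)$ or $p=O(d)$ respectively. With probability at least $3/4$, every $\hat a$ and every $\hat g$ is within $\eta^2d$ of its target. Assume this event.

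Let $s^*$ round the true variances to the grid. Lemma 1 gives $a(T^*,s^*)\le\eta^2d$, so this hypothesis is kept. Every kept hypothesis has $a\le3\eta^2d$, and hence $e_i\le K\eta\sqrt d$ for all $i\le k$. For such a hypothesis,
$$|g-g_0|\le\kappa\sqrt d\sum_ie_i\le K\eta d,\qquad\text{where } g_0(T,s)=\sum_v\Big(\log s_v+\frac{r_v}{s_v}\Big).$$
Since $\log s+r/s\ge1+\log r$, we have
$$g_0(T,s)\ge d+\log\det\Sigma+2L(T).$$
On the other hand, $g_0(T^*,s^*)\le d+\log\det\Sigma+K\eta d$. The minimizer of $\hat g$ therefore has $L(\hat T)\le K\eta d$. Take $\eta$ small.

For Theorem 2b, ignore the metadata. □

### B.2 THEOREM 2a

Use the estimator above on the $k!$ typings $\pi\circ\chi$, with shared variances. Let $\Pi_a$ project onto class $a$. The statistics $a(T,s)$ and $g(T,s)$ are bounded linear combinations of the numbers $\operatorname{tr}\Pi_a$ and
$$\operatorname{tr}(\Pi_{a_1}\Sigma\cdots\Pi_{a_r}\Sigma),\qquad r\le m .\tag{2}$$
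It suffices to estimate each of these within $\eta d$, for arbitrary fixed $\eta$ and confidence.

By linear independence, there are bounded functions $\phi_a$ with $\int\phi_a\,d\mu_b=\mathbf 1\{a=b\}$. Let $\bar\phi$ be their average. For $t$ in a small fixed interval $[0,t_0]$, give each variable $v$ the random label $a$ with probability $1/k+t(\phi_a-\bar\phi)(M_v)$. These labels are independent of each other and of $X$. The label of $v$ equals $a$ with probability
$$t\,\mathbf 1\{\chi(v)=a\}+(1-t)/k .$$

Let $f(t)$ be the expectation of (2) when the labels replace the classes. Each product in the expanded trace involves at most $m$ variables. So $f$ is a polynomial of degree at most $m$, and its value at $t=1$ is (2). By Lagrange interpolation, $f(1)$ is a fixed linear combination of the values at $m+1$ points of $[0,t_0]$.

Changing one label changes the trace by $O(1)$. By the bounded differences inequality, the trace is within $O(\sqrt d)$ of $f(t)$ with any fixed confidence. Given the labels, Lemma 2 with $p=O(1)$ estimates it from $O(d^{1-2/m})$ samples. The class sizes are handled in the same way. The whole procedure uses boundedly many matrix products. □

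### B.3 THEOREM 3

For $i=1,\dots,k$ in turn, use fresh batches to form the split estimate $\hat Q_i$ of the matrix $Q_i$. For $v\in A_i$, let $s_v$ be $(\hat Q_i)_{vv}$ clipped to $[\kappa^{-1},\kappa]$. Apply Lemma 2 to $\operatorname{tr}(DQ_i)$ for all $2^d$ diagonal sign matrices $D$. With $O(d^{1-1/m})$ samples and probability at least $7/8$, we obtain $\sum_v|(\hat Q_i-Q_i)_{vv}|\le\eta^2d$ for every $i$.

Suppose $L(T)=0$. For $v\in A_i$,
$$(s_v-r_v)^2\le2\kappa|(\hat Q_i-Q_i)_{vv}|+2(Q_i-R_i)_{vv}^2 .$$
Thus $b_i^2\le2\kappa\eta^2d+2e_i^2$. Lemma 1 and induction give $\sum_{i\le k}a_i^2\le K\eta^2d$.

Suppose $L(T)\ge\varepsilon d$. For any $s$, Lemma 3 gives $\sum_ib_i^2\ge F(T)\ge4\varepsilon d/\kappa^2$. Lemma 1 then gives $\sum_{i\le k}a_i^2\ge c\varepsilon d$.

For small $\eta$, the two cases are separated by $\Omega(d)$. Given $s$, the sum $\sum_{i\le k}a_i^2$ is a single trace polynomial of degree $2m$. Lemma 2 with $p=O(1)$ estimates it from $O(d^{1-2/(2m)})$ fresh samples. □

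## C LOWER BOUNDS

We use the Hellinger distance, $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. It is a metric, it dominates total variation, and it does not increase when the same random map is applied to both laws.

### C.1 HIDING A SIGN

Consider a path or a cycle with $m$ edges. Each vertex carries a vector of dimension one or two, and the joint law is $\mathcal N(0,I+\Delta^\pm)$. The off-diagonal blocks of $\Delta^\pm$ vanish except on the edges. The two matrices differ only in the sign of one edge. Take $n$ samples, and let $Y_j$ collect all values at vertex $j$. We observe the following.

- At a vertex of degree two, the row $Y_j$ is stacked on $N$ independent standard Gaussian rows. The stack is multiplied on the left by an unobserved Haar orthogonal matrix.
- At an end of the path, we see $\theta Y_j+\sqrt{1-\theta^2}\,z_j$, where $z_j$ is standard Gaussian and $\theta^2\le N^{-1/2}$.

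All auxiliary randomness is independent across vertices.

**Lemma 4.** *If $\|\Delta^\pm\|\le\alpha:=1/(5\sqrt m)$ and $1\le n\le N$, the two laws of the observation satisfy $h^2\le K(n/N)^m$.*

*Proof.* **Step 1: Hermite expansion.** Let $\mathbb P_0$ be the law when $\Delta=0$. Under it, the observed entries are independent standard Gaussians. Let $f^\pm(Y)$ be the likelihood ratios of $Y$. The likelihood ratios of the observation are $\ell^\pm=\mathcal Kf^\pm$, where $\mathcal K$ is conditional expectation given the observation under $\mathbb P_0$.

Write $f^\pm=\sum_\nu f^\pm_\nu$, where $f^\pm_\nu$ has Hermite degree $\nu_j$ in $Y_j$. Draw two copies of $Y$ independently given the observation. Given their rotations, the copies are standard Gaussian with correlation $\rho_j$ at vertex $j$. At an end, $\rho_j=\theta^2$. Elsewhere, $\rho_j$ is the inner product of two independent uniform unit vectors in $\mathbb R^{N+1}$. Mehler's formula [Janson, 1997] gives
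$$\langle\mathcal Kf,\mathcal Kg\rangle=\sum_\nu\lambda_\nu\langle f_\nu,g_\nu\rangle,\qquad\lambda_\nu=\prod_j\mathbb E\rho_j^{\nu_j}.$$
Odd moments of the inner product vanish, and its moment of order $2a$ is at most $\min(1,2a/N)^a$. So for $|\nu|=2l\ge2$,
$$0\le\lambda_\nu\le q_l^{\,l},\qquad q_l=\min(1,2l/N).$$

**Step 2: High degrees.** A Gaussian integral gives
$$\sum_\nu x^{|\nu|}\|f^\pm_\nu\|^2=\det\big(I-x^2(\Delta^\pm)^2\big)^{-n/2}.$$
Only even degrees occur. Let $n'=n(m+1)$. The coefficient of $x^{2l}$ is at most its value for $(1-\alpha^2x^2)^{-n'}$, which is at most $(e\alpha^2(n'+l)/l)^l$. Hence
$$\sum_{|\nu|=2l}\lambda_\nu\|f^\pm_\nu\|^2\le\big(e\alpha^2(q_l+2n'/N)\big)^l\le\min(1/2,\;l\,n/N)^l .$$
For fixed $J\ge1$ and $l\ge J$, the last quantity is at most $(l\,n/N)^J2^{J-l}$. Summing over $l$,
$$\sum_{|\nu|\ge2J}\lambda_\nu\|f^\pm_\nu\|^2\le K(n/N)^J.\tag{3}$$

**Step 3: Low degrees cancel.** The Hermite coefficients of $f^\pm$ are, up to normalization, the Taylor coefficients of $\exp(\frac12\zeta^\top(\Delta^\pm\otimes I_n)\zeta)$. Expand this function in products of the quadratic forms at the vertices and the bilinear forms on the edges.

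A product depends on the sign only if it uses the signed edge an odd number of times. If $\lambda_\nu\ne0$, then $\nu_j$ is even at every vertex of degree two. The two edges at such a vertex are then used with equal parity. So all $m$ edges are used an odd number of times, and $|\nu|\ge2m$. By (3),
$$\|\ell^+-\ell^-\|^2\le K(n/N)^m .$$

**Step 4: Hellinger distance.** Write $\ell^+-1=u+u'$, where $u$ collects the terms with $0<|\nu|<2m$. By (3), $\|u\|^2\le Kn/N$ and $\|u'\|^2\le K(n/N)^m$.

The function $u$ is a Gaussian polynomial of degree less than $2m$. Hypercontractivity [Janson, 1997] gives $\|u\|_{L^{2m}}\le(2m-1)^m\|u\|_{L^2}$. Markov's inequality, applied to $u^{2m}$ and to $u'^2$, yields $\mathbb P_0(\ell^+<1/2)\le K(n/N)^m$. Splitting the Hellinger integral along this event,
$$h^2\le2\|\ell^+-\ell^-\|^2+\|\ell^+-\ell^-\|\,\mathbb P_0(\ell^+<1/2)^{1/2}\le K(n/N)^m.\qquad\square$$

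### C.2 THE HARD INSTANCES

**One path.** Let $\tau>0$ be small, and put $w_i=\tau^{2^{i-1}}$ and $w=w_{k-1}$. For $0<j<m$, give position $j$ the type $t(j)=i$ if $j$ is an odd multiple of $2^{i-1}$. For $k=4$, the types read $1,2,1,3,1,2,1$.

Let $(Y_0,\dots,Y_m)$ be centered Gaussian with tridiagonal covariance $\Gamma$. Set $\Gamma_{j,j+1}=-\tau$ and
$$\Gamma_{jj}=1+2\sum_{i<t(j)}w_i^2\quad(0<j<m),\qquad\Gamma_{00}=1+\tau+\sum_{i\le k-2}w_i^2,\qquad\Gamma_{mm}=\Gamma_{00}-2\tau.$$

Condition on the interior positions of types below $i$, where $i\le k-1$. The multiples of $2^{i-1}$ remain. By induction, their covariance is tridiagonal with off-diagonal entries $-w_i$, and the positions of type $i$ are independent with variance one. Indeed, conditioning on such a position subtracts $w_i^2$ from the variance of each neighbor, and gives the two neighbors covariance $-w_i^2=-w_{i+1}$.

At $i=k-1$, the variables $Y_0,Y_{m/2},Y_m$ remain, with variances $1+\tau,1,1-\tau$. Put
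$$U=(Y_0-Y_m)/\sqrt2,\qquad V=(Y_0+Y_m)/\sqrt2 .$$
Conditionally, both have variance one, and
$$\operatorname{Cov}(U,Y_{m/2})=0,\qquad\operatorname{Cov}(V,Y_{m/2})=-\sqrt2\,w,\qquad\operatorname{Cov}(U,V)=\tau.\tag{4}$$
So it is valid to give $U$ type $k-1$ and $V$ type $k$. All noise variances are one, except that of $V$, which is $\sigma^2=1-2w^2-\tau^2$.

**Many paths.** For $\xi\in\{\pm1\}^N$, take the following independent components:

- $N$ *active* paths. Path $a$ contributes its interior and the ordered pair $(Y_0+\xi_aY_m,\;Y_0-\xi_aY_m)/\sqrt2$. This pair is $(V,U)$ or $(U,V)$ according to $\xi_a$.
- $N$ *spare* paths, which contribute only their interiors.
- For each interior position $j$, $N$ standard Gaussian *pads* of type $t(j)$.

Multiply the $3N$ variables at position $j$ by an orthogonal matrix $O_j$. They share a type and a noise variance, so validity is preserved.

**Pins.** We now force the types of the rotated variables. A *pin* is a t-DAG with at least two vertices of each type and all edges from lower to higher types. Give it unit noise variances and small generic weights $W_0$. Generic weights are faithful [Spirtes et al., 2000].

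A pin has only one valid typing. Adjacent vertices need different layers, so the $k$ layers must be the $k$ types in some order. In a wrong order, two vertices of some type are conditioned on a common child, and so are dependent.

To each rotated variable, adjoin $2k-1$ fresh independent Gaussians, so that the group has two variables of each type. The fresh variables have variance one, or $\sigma^2$ in type $k$. Multiply the group by $(I-W_0)^{-1}$. This adds lower types to higher types, so it leaves every $C_i$ unchanged. Choose $N=\Theta(d)$, and add one entirely fresh pin of bounded size to reach exactly $d$ variables.

The resulting typing $T_\xi$ is valid with shared variances, and it does not depend on the $O_j$. The covariance is within $O(\tau)$, in operator norm, of the covariance $\Sigma_0$ of independent pins and standard Gaussian pairs. So (1) holds if we take first $W_0$ and then $\tau$ small.

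**Lemma 5.** *For small $\tau$, all these models have a margin $\gamma(k,\kappa)>0$.*

*Proof.* Let $T$ be wrong on $u$ pins and $u'$ pairs. Under $\Sigma_0$, each wrong pin gives an off-diagonal entry of some $C_i$ with absolute value at least $c$. This $c$ does not depend on $\tau$, since it is a minimum over finitely many cases. The nonzero block of $R_i$ is the inverse of a principal submatrix of $\Sigma^{-1}$. Passing from $\Sigma_0$ to $\Sigma$ therefore changes each entry by $O(\tau)$. By Lemma 3, $L(T)\ge cu$.

Let $T'$ be $T$ corrected on all pins. Lemma 3 gives $L(T')\le L(T)+Ku$. Under $T'$, undoing the multiplications by $(I-W_0)^{-1}$ leaves the $C_i$ unchanged. Undoing the $O_j$ preserves the norm of every row of $\operatorname{off}C_i$ that belongs to a pair. We may thus examine each wrong pair on its own path. Let $i$ be the smaller of its two assigned types.

- If $i\le k-2$, a member assigned type $i$ has conditional covariance $-w_i/\sqrt2$ with position $2^{i-1}$, which is in the same layer.
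- Otherwise, if $V$ is assigned type $k-1$, then (4) gives an off-diagonal entry $-\sqrt2\,w$.
- Otherwise both members are assigned type $k$. By (4), their covariance given the whole interior is $\tau$.

Hence $L(T')\ge cu'$. The three inequalities together give $L(T)\ge c(u+u')$, and pins and pairs have bounded size. □

### C.3 INFORMATION PER SIGN

Let $\mathbb P_\xi$ be the law of $n\le N$ samples when the $O_j$ are independent Haar matrices, drawn once for all samples. A procedure that succeeds for every choice of the $O_j$ also succeeds under $\mathbb P_\xi$.

**Lemma 6.** *If $\xi$ and $\xi'$ differ in one coordinate, then $h^2(\mathbb P_\xi,\mathbb P_{\xi'})\le Kn^m/N^{m-1}$. If $N_0$ signs are independent and uniform and the others are fixed, their mutual information with the data is at most $KN_0n^m/N^{m-1}$.*

*Proof.* View each variable as its vector of $n$ values. Adding the pins is a random map that does not depend on $\xi$. By Haar invariance, the data can therefore be generated from two things: the ends $(Y_0,\xi_aY_m)$ of the active paths and, for each position $j$, the Gram matrix $\sum yy^\top$ over its $3N$ variables $y$.

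Independent components contribute additively to the Gram matrices. So it suffices to bound the distance when only the flipped path, $t-1$ spare paths and the pads are present, where $t=\lceil\sqrt N\rceil$.

Let $\tilde\Gamma=I+D(\Gamma-I)D$ with $D=\operatorname{diag}(\sqrt2,1,\dots,1,\sqrt2)$. A path with covariance $\Gamma$ is obtained from $\tilde Y\sim\mathcal N(0,\tilde\Gamma)$ by replacing each end $\tilde Y_j$ with $(\tilde Y_j+z_j)/\sqrt2$, for an independent standard Gaussian $z_j$.

Take $t$ independent copies $\tilde Y^1,\dots,\tilde Y^t$. Mixing them by an orthogonal matrix with first row $t^{-1/2}(1,\dots,1)$ preserves their joint law and their Gram matrices. Up to scaling, our observation therefore has the law of
$$t^{-1/2}\sum_b\tilde Y_0^b+z_0,\qquad t^{-1/2}\sum_b\omega_b\tilde Y_m^b+z_m,\qquad\Big(\sum_b\tilde Y_j^b\tilde Y_j^{b\top}+\text{Gram matrix of the pads at }j\Big)_{0<j<m},$$
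where every $\omega_b$ equals the sign in question.

Change the $\omega_b$ one at a time. At each step, the other copies are independent additive noise and can be removed. What remains is a function of the observation in Lemma 4, with $\theta^2=1/(t+1)$ and $\|\Delta^\pm\|=O(\tau)$. The triangle inequality gives $h\le Kt(n/N)^{m/2}$, which is the first claim.

For independent signs, $I(\xi;\text{data})\le\sum_aI(\xi_a;\text{data}\mid\xi_{-a})$. A uniform choice between densities $p$ and $q$ has mutual information at most $\int(p-q)^2/(2(p+q))\le h^2$, by the $\chi^2$ bound on KL divergence. This proves the second claim. □

### C.4 THEOREMS 1, 2b AND 3

**Theorem 1.** Let $M=\lfloor\min(e^H,e^{N/32})\rfloor$, so that $M\ge2$ and $\log M\ge cH$. Draw $\xi^1,\dots,\xi^M$ independently and uniformly. By Hoeffding's inequality, some two are within Hamming distance $N/4$ with probability at most $M^2e^{-N/8}/2<1/2$.

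Let $\bar{\mathbb P}$ be the average of all $2^N$ laws $\mathbb P_\xi$. By Lemma 6 and Markov's inequality, with probability at least $1/2$,
$$\frac1M\sum_j\mathrm{KL}(\mathbb P_{\xi^j}\,\|\,\bar{\mathbb P})\le Kn^m/N^{m-2}.\tag{5}$$
Fix a choice that has all distances above $N/4$ and satisfies (5). Let $\mathcal T=\{T_{\xi^j}\}$.

If $\varepsilon d<\gamma N/4$, Lemma 5 shows that any typing with loss at most $\varepsilon d$ is closer to the true candidate than to any other. A successful procedure thus identifies a uniform index $j$ with probability at least $3/4$. On data drawn from $\bar{\mathbb P}$ independently of $j$, it does so with probability $1/M$. By data processing, the left side of (5) is at least
$$\mathrm{KL}\big(\mathrm{Bern}(3/4)\,\|\,\mathrm{Bern}(1/M)\big)\ge c\log M .$$
Hence $n^m\ge cd^{m-2}H$, which proves (a). Taking $H=d\log k$ and withholding $\mathcal T$ proves (b). □

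**Theorem 2b.** Give two overlapping classes, with laws $\mu$ and $\mu'$, the types $k-1$ and $k$. Draw $\xi$ uniformly. The metadata of a pair has law $\mu\otimes\mu'$ or $\mu'\otimes\mu$, and these laws share a component of mass $\lambda>0$. The metadata can therefore be simulated by an oracle that independently hides each sign with probability $\lambda$ and reveals it otherwise.

With probability tending to one, at least $N_0=\lfloor\lambda N/2\rfloor$ signs are hidden. Reveal all but $N_0$ of the signs, keeping hidden ones. If $\varepsilon d\le\gamma N_0/8$, a successful output determines the remaining signs with at most $N_0/8$ errors. By Fano's inequality, doing so with conditional probability at least $1/2$ requires mutual information at least
$$\tfrac12N_0\big(\log2-\mathrm{Ent}(1/8)\big)-\log2\ge cN_0,$$
where $\mathrm{Ent}$ is the binary entropy. Lemma 6 gives $n^m\ge cN^{m-1}$. □

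**Theorem 3.** Apply the proof of Theorem 1 with $k+1$ types and $M=2$. It gives $\xi,\xi'$ at distance at least $N/4$ that cannot be told apart with probability $3/4$ from $cd^{1-2/(2m)}$ samples. Delete the variables to which $T_\xi$ gives type $k+1$, and replace them with isolated standard Gaussians of type 1. Let $T$ be the resulting typing.

Under $\xi$, this typing is valid. Under $\xi'$, each pair with a differing sign leaves its variable $V$ in layer $k$. By (4), $F(T)\ge cN$, and so $L(T)\ge\varepsilon_0d$. Moving these variables to a new last layer makes the typing valid, so the alternative has the stated form. A successful test would tell $\xi$ from $\xi'$. □

### C.5 THEOREM 2a

We build two models with the same classes $1,\dots,k-2,\mathsf a,\mathsf b$, in which the last two classes have opposite orders.

**The last two classes.** Consider variables $a,a'$ of class $\mathsf a$ and $b,b'$ of class $\mathsf b$. In model $+$, the variables $a,a'$ are independent standard Gaussians. Each of $b,b'$ equals $wa$ plus independent noise of variance $1-w^2$. Model $-$ exchanges the letters.

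The covariances of $(a,b)$ and of $(a',b')$ are the same in both models. Their cross-covariance is $-w(E\pm E')$, where
$$E+E'=-\begin{pmatrix}0&1\\0&w\end{pmatrix},\qquad E-E'=-\begin{pmatrix}w&0\\1&0\end{pmatrix}.$$
For $k=2$, the claim is only that one sample is needed, and independent copies of these two models show this. Assume $k\ge3$.

**A cycle.** Place $\mathbb R^2$-valued variables $Y_j$ on a cycle with vertices $0,\dots,m-1$. Set $Y_0=(a,b)$ and $Y_{m/2}=(a',b')$. At any other vertex $j$, both coordinates have class $t(j)$, and the covariance is $\Gamma_{jj}I$.

Adjacent vertices have cross-covariance $-\tau I$, except that
$$\operatorname{Cov}(Y_0,Y_1)=-\tau E,\qquad\operatorname{Cov}(Y_0,Y_{m-1})=\mp\tau E'.$$
Nonadjacent vertices are uncorrelated. As in C.2, conditioning on classes $1,\dots,k-2$ leaves $Y_0$ and $Y_{m/2}$ with cross-covariance $-w(E\pm E')$. It subtracts from their diagonal blocks matrices that do not depend on the sign. Choose these two blocks so that the conditional law is that of model $\pm$.

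Take $N=\Theta(d)$ cycles, and add $N$ independent two-dimensional pads at each vertex. At vertices $0$ and $m/2$, the pads have unit variances and covariance $w$. Such a pad is valid in either order, with noise variances $1$ and $1-w^2$. The other pads are standard Gaussian. At each vertex, mix the $2N$ vectors by an independent Haar matrix, acting identically on both coordinates. Each model is valid in its own order, with shared variances.

**Other orders fail.** Add $N$ independent copies of each of the following components, identical in the two models:

- for each $i\le k-3$, a standard Gaussian $x$ of class $i$ with two children of class $i+1$, each equal to $\tau x$ plus standard noise;
- a standard Gaussian $x$ of class $k-2$ and two $(\mathsf a,\mathsf b)$ pads, with $\tau x$ added to all four coordinates.

Fill up to $d$ variables with isolated standard Gaussians of class 1. For small $\tau$, (1) holds.

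Suppose an order does not begin with $1,\dots,k-2$. Then in one of these components, the earliest class is a child class. Its two variables have covariance $\tau^2$, so $F\ge cN$. Suppose instead that only $\mathsf a$ and $\mathsf b$ are exchanged. Then the block of $C_{k-1}$ between vertices $0$ and $m/2$ has squared Frobenius norm $Nw^4$. Thus in each model, every order except the true one has loss at least $\varepsilon_0d$.

**The models are indistinguishable.** Whiten the pads at vertices $0$ and $m/2$. This transformation commutes with the mixing and keeps each cycle's covariance within $O(\tau)$ of the identity. Change the signs of the $N$ cycles one at a time. As in Lemma 6, the other cycles add independent terms to the Gram matrices, so Lemma 4 applies to each step. The total variation distance between the two models is at most
$$KN(n/N)^{m/2}.$$
This is below $1/2$ when $n\le cd^{1-2/m}$, so no procedure succeeds with probability $3/4$ in both. □

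## D IDENTIFIABILITY OF DENSE RANDOM T-DAGS

*Proof of Proposition 1.* With probability tending to one, $\|W\|\le K$ [Vershynin, 2018, Theorem 4.4.5]. Since $W^k=0$, condition (1) follows. Write $A_j^*$ for the true layers.

**Step 1: Omitted parents create dependence.** We claim that, with probability tending to one, the following holds for all $j$ and all $\rho\ge d^{-1/7}$. If $S\subseteq A_j^*$ has at least $\rho d$ elements, and $P\subseteq A_{<j}^*$ omits at least $\rho d$ elements of $A^*_{<j}$, then
$$\|\operatorname{off}\operatorname{Cov}(X_S\mid X_P)\|_F^2\ge c\rho^3d.\tag{6}$$

Let $R=\operatorname{Cov}(X_{A^*_{<j}}\mid X_P)$, and let $W_S$ hold the weights from $A^*_{<j}$ into $S$. The matrix in (6) is $\operatorname{off}(W_SRW_S^\top)$. Condition on the weights into earlier layers, assuming that they have bounded norm. Then $\|R\|\le K$ and $\|R\|_F^2\ge c\rho d$. Split $S$ into nearly equal halves $S_1,S_2$.

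For fixed $Z$ with $\|Z\|\le K$, the quadratic form $\|W_{S_i}Z\|_F^2$ has mean at least $c\rho\|Z\|_F^2$. By the Hanson–Wright inequality [Vershynin, 2018, Theorem 6.2.1], it deviates from its mean by $x\le d$ with probability at most $2e^{-cx^2}$.

Apply this first to $S_2$ with $Z=R$. Then apply it to $S_1$ with $Z=RW_{S_2}^\top$, on the event $\|W_{S_2}\|\le K$. The probability that $\|W\|\le K$ and (6) fails is at most $4e^{-c\rho^6d^2}$. Use the largest admissible $\rho$ for each pair $(S,P)$, and take a union bound over the at most $4^d$ pairs. This proves the claim.

**Step 2: Small loss forces the true types.** Suppose the conclusion fails for some $\delta$. Then there is a sequence of models satisfying (1) and (6), with typings $T$ that have loss $o(d)$ and mislabel at least $\delta d$ variables. We pass to subsequences freely. By Lemma 3, we may correct $o(d)$ labels without changing these properties, apart from a slight decrease in $\delta$.

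Assume inductively that $A_l\subseteq A^*_{\le l}$ for all $l<i$. Suppose $A_i$ contains $\Omega(d)$ variables of a true type $j>i$. The set $A_{<i}$ lies in $A^*_{<j}$ and omits all of $A^*_{j-1}$. So (6) gives $F(T)=\Omega(d)$, a contradiction. There are therefore only $o(d)$ such variables, and we correct their labels. After $k$ steps, $T\ge T^*$ everywhere.

Let $i$ be the largest true type with $\Omega(d)$ mislabeled variables. Since $T\ge T^*$, we have $i<k$. Correct the labels of all higher types. Now $A^*_{i+1}\subseteq A_{i+1}$, while $A_{\le i}$ lies in $A^*_{\le i}$ and omits $\Omega(d)$ of its elements. Again (6) gives $F(T)=\Omega(d)$, a contradiction. □
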